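# On the Equivalence of Minimal-Optimal Feature Selection and Learning Noisy Parities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the task of finding, from a sample, the minimal subset of n discrete features that attains the Bayes risk. Peña and Nilsson solved it in the large sample limit when the distribution of the features is strictly positive and the Bayes classifier has no ties, and they asked for methods that are efficient in both time and data. One obstacle is well known: The class may be a noisy parity of k out of n independent fair bits. We show that, under quantitative versions of the same two assumptions, this is the only obstacle. Any algorithm for noisy parities yields, with overhead polynomial in n, $2^k$ and its sample size, an algorithm that finds the minimal subset exactly. The features may be dependent in any manner, and the noise may depend on all of them. The reduction needs either the conditional distribution of each feature given the rest, or a short advice string that depends only on the distribution of the features. We also prove a converse, which covers strictly positive Bayesian networks and arbitrary distributions perturbed by independent noise. Under all of these distributions, feature selection has the same complexity.

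**Index Terms**—Feature evaluation and selection, Computational complexity, Noisy parity, Machine learning.

## 1 Introduction

Consider a classification problem with many discrete features, only a few of which are needed to classify optimally. The minimal-optimal problem asks for the minimal feature subset $S^*$ whose Bayes risk equals that of all the features. Peña and Nilsson [12] proved that $S^*$ can be found without exhaustive search under two assumptions: Every state of the features has positive probability, and every state has a single most likely class. Their methods compare the risks of subsets that contain nearly all the features, which may take a sample of exponential size. They closed by asking for algorithms that are correct, time efficient and data efficient, and they doubted that their two assumptions would suffice.

There is a familiar reason for this doubt. If the features are independent fair bits and the class is a noisy parity of k of them, then both assumptions hold, and yet every known algorithm takes time $n^{\Omega(k)}$. However, this is a very special instance. In general, the features are dependent, all of them may be correlated with the class, and all of them may affect its posterior distribution. One may therefore expect the general problem to be much harder than noisy parity. One may also hope that some forms of dependence make it easier.

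In this paper, we show that neither is the case. In Section 3, we encode the features as bits that a given parity algorithm cannot tell from independent fair bits, and that still carry the signal of the Bayes classifier. In Section 4, we use the encoding to prove our main result: The minimal-optimal problem reduces to the noisy parity problem whenever the two assumptions hold quantitatively. The running time of the reduction is linear in that of the parity algorithm, and a sample size logarithmic in n stays logarithmic. As we explain there, this extends the reduction in [8] from the uniform distribution to distributions with no independence, graphical or mixing structure. In Section 5, we prove a converse. Consequently, the doubt expressed in [12] is justified precisely if noisy parity is hard.

Our reduction is specific to the distribution of the features. If the conditional distribution of each feature given the rest can be evaluated, then nothing else is needed. Otherwise, the reduction uses an advice string of polynomial length, which serves all the classification problems over those features at once. The string can be computed from polynomially many unlabeled examples, but our way of computing it takes exponential time.

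## 2 Preliminaries

Let $X=(X_1,\ldots,X_n)$ denote the features, where $X_i$ has the $q_i\geq 2$ states $0,\ldots,q_i-1$. Let Y denote the class, which has $c\geq 2$ states. We write $\neg X_i$ for the features other than $X_i$, $X_{<i}$ for $(X_1,\ldots,X_{i-1})$, and $X_A$ for the features with indices in A. The risk of a possibly randomized classifier g is $R(g)=P(g(X)\neq Y)$. A Bayes classifier $g^*$ outputs a class that maximizes $p(y|x)$.

We say that $p(X)$ is *δ-positive* if $p(x)>0$ and $p(x_i|\neg x_i)\geq\delta$ for all x and i. By averaging, this implies that

$$q_i\leq 1/\delta,\qquad p(x_i|x_A)\geq\delta \text{ for } i\notin A,\qquad p(x_A)\geq\delta^{|A|}. \quad (1)$$

We say that $p(Y|X)$ has *margin* $\gamma>0$ if $p(g^*(x)|x)-p(y|x)\geq\gamma$ for all x and $y\neq g^*(x)$. This is also known as Massart noise. The assumptions in [12] say exactly that some $\delta>0$ and $\gamma>0$ exist. Under them, $S^*$ is unique and consists of the features on which $g^*$ depends [12, Theorems 4, 6 and 7].

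We say that $g^*$ has *depth* $k\geq 1$ if it is computed by a decision tree that reads at most k features on each path. This holds if $|S^*|\leq k$, but it also allows $S^*$ to be exponentially larger than k. We do not restrict the number of features on which $p(Y|X)$ depends. An algorithm solves the minimal-optimal problem if, given $\delta$, $\gamma$, k and independent examples from $p(X,Y)$, it returns $S^*$ with probability at least 3/4.

A sign is an element of $\{-1,1\}$, and sign vectors are multiplied componentwise. Throughout, V denotes a uniformly distributed sign vector. For a set T of coordinates, let $\chi_T(v)=\prod_{j\in T}v_j$ and $\hat f(T)=E[f(V)\chi_T(V)]$. Parseval's identity states that $\sum_T\hat f(T)^2=E[f(V)^2]$.

The *noisy parity problem* with parameters $(N,k,\beta)$ asks for an unknown set T with $1\leq|T|\leq k$, given independent examples $(V,F\chi_T(V))$. Here, V has length N and F is a sign independent of V with $E[F]\geq\beta$. It matters little whether $E[F]$ is known, because one can add noise at each rate in a fine grid and validate the answers. A *solver* is an algorithm that reads m examples, runs in time t and returns T with probability at least 2/3. On any other input, it may return an arbitrary set.

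An algorithm *with advice* receives an additional string, whose length counts towards its running time. The string may depend on the parameters and on $p(X)$, but not on $p(Y|X)$ or T. As is customary, we ignore the finite precision of arithmetic and of biased coins.

## 3 On Encoding Dependent Features

In this section, we turn the features into bits that are fit for a solver. Under the uniform distribution, Parseval's identity guarantees that few parities are correlated with the class, so that one of them can be isolated. The following example shows that simple dependencies destroy this property.

**Example 1:** Let the features be copies of a hidden fair sign, each flipped independently with probability 1/4, and let $Y=X_1$. Then, $p(X)$ is 1/4-positive and $E[Y\chi_T(X)]\geq 2^{-|T|-1}$ for every T of odd size.

We use one bit $U_{ia}$ for each feature $X_i$ and each of its states a. Thus, there are $N=\sum_i q_i\leq n/\delta$ bits. An *encoder* is a randomized procedure that, given X, first computes some weights $W_{ia}\in[1,1/\delta]$. It then sets

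$$\Delta_{ia}=W_{ia}1_{\{X_i=a\}}-1$$

and draws the blocks $U_i=(U_{ia})_a$ of its output U independently, where $U_i$ equals the sign vector $u_i$ with probability

$$2^{-q_i}\Big(1+\kappa\sum_a u_{ia}\Delta_{ia}\Big),\qquad \kappa=\delta/2. \quad (2)$$

This is a probability distribution because $\sum_a|\Delta_{ia}|\leq 1/\delta+q_i\leq 1/\kappa$. To draw from it, choose the state a with probability $\kappa|\Delta_{ia}|$, or no state with the remaining probability. Give the chosen bit the sign of $\Delta_{ia}$ and draw the other bits uniformly. Note that $E[U_{ia}|X,W]=\kappa\Delta_{ia}$.

Encoders differ only in how they compute the weights. We prove first that the signal we need survives whatever the weights are.

**Theorem 1:** Let U be the output of any encoder. Let C be the event that $X_i=a_i$ for all $i\in A$, where $|A|\leq k$. Let $Z\in[-1,1]$ be independent of $(W,U)$ given X. If $E[Z|X]\geq 0$ on C, then there is a set T of at most k bits such that

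$$E[Z\chi_T(U)]\geq(\delta/3)^k E[Z1_C].$$

*Proof:* Since the weights are at least one and $E[Z|X]1_C\geq 0$,

$$E[Z1_C]\leq E\Big[Z1_C\prod_{i\in A}W_{ia_i}\Big]=E\Big[Z\prod_{i\in A}(1+\Delta_{ia_i})\Big]=E\Big[Z\prod_{i\in A}(1+U_{ia_i}/\kappa)\Big].$$

Expanding the last product gives a linear combination of terms $E[Z\chi_T(U)]$ with $|T|\leq k$. Its coefficients are positive and sum to $(1+2/\delta)^{|A|}\leq(3/\delta)^k$. Since $E[Z1_C]\geq 0$, the largest of these terms satisfies the claim. □

It remains to choose the weights so that U looks uniform. Assume for the moment that $p(x_i|\neg x_i)$ can be evaluated. The *sweep encoder* proceeds as follows. For $i=1,\ldots,n$, let $\pi_i$ be the distribution of the i-th feature given that the others are in the state $(X'_{<i},X_{>i})$. Draw $X'_i$ from $\pi_i$, and set $W_{ia}=1/\pi_i(a)$.

**Theorem 2:** If $p(X)$ is δ-positive, then the output of the sweep encoder is uniformly distributed.

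*Proof:* The ratio $\pi_i(x'_i)/\pi_i(x_i)$ equals $p(x'_{\leq i},x_{>i})/p(x'_{<i},x_{\geq i})$. These ratios telescope and, thus,

$$P(X=x,X'=x')=p(x)\prod_i\pi_i(x'_i)=p(x')\prod_i\pi_i(x_i).$$

By Equation 2,

$$2^NP(U=u)=\sum_{x'}p(x')\sum_x\prod_i\pi_i(x_i)\Big(1+\kappa\sum_a u_{ia}\Delta_{ia}\Big).$$

For fixed $x'$, the i-th factor involves only $x_i,\ldots,x_n$. Its sum over $x_i$ is one, because $\sum_{x_i}\pi_i(x_i)\Delta_{ia}=0$. Summing over $x_1$, then over $x_2$, and so on shows that the right-hand side is one. □

The sweep encoder is a single pass of a Gibbs sampler with inverse probability weights. Its basic step, which resamples a feature given the rest, is the one in [12, Theorem 7]. Samplers are used in [4] and [9] to carry low-degree approximations over to graphical models that mix well or can be sampled locally. The theorem above needs no such condition.

In general, the sweep encoder is unavailable. For instance, $p(X)$ is 1/3-positive whenever the features are binary and $p(x)$ is proportional to an arbitrary function with values in $\{1,2\}$. The conditionals of such a distribution can be neither learned nor stored. Therefore, we give up exact uniformity and ask only that a given solver does not notice the difference.

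Fix a solver for the parameters $(N,k,\beta)$. A *basic test* is specified by a set T, a position $j\leq m$, fixed examples for the other $m-1$ positions, a sign vector v called the mask, and a sign $\sigma$. On input u, it runs the solver with fresh coins and with $(uv,\sigma\chi_T(uv))$ in position j. Its outcome is 1 if the solver returns T, and 0 otherwise. A *test* is a basic test or the product of two independently run basic tests. Every test is described by $O(mN)$ bits. We say that an encoder is *ε-calibrated* if

$$|E[\phi(U)]-E[\phi(V)]|\leq\varepsilon\quad\text{for every test }\phi.$$

**Theorem 3:** Let $p(X)$ be δ-positive and $\varepsilon\in(0,1)$. There is an ε-calibrated encoder that is described by a list of at most $n^3/(\delta\varepsilon)^2$ items of $O(mN)$ bits each. Computing its weights takes at most two calls to the solver and $O(mN)$ other operations per item. Moreover, an exhaustive search over the tests finds such a list with probability at least 9/10 from $\mathrm{poly}(n,m,1/\delta,1/\varepsilon)$ unlabeled examples.

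*Proof:* We start with all the weights equal to one and correct them repeatedly. We maintain the following invariant: $W_{ia}$ is a function of $X_{<i}$ and of coins that are independent of X. By Equation 2, the same is then true of $U_{<i}$.

A *correction* consists of a test $\phi$, a bit $(i,a)$ and a sign s. Let U be drawn from the current weights, and let V be independent of everything else. Define

$$\Psi=s\,\phi(U_{<i},V_{\geq i})\,V_{ia}\in\{-1,0,1\},$$

and call $E[\Psi\Delta_{ia}]$ the *gain* of the correction. Let $\eta=\varepsilon/n$.

We show first that the encoder is ε-calibrated if no correction has gain above $2\eta$. Given X, W and $U_{<i}$, the block $U_i$ has density $1+\kappa\sum_a u_{ia}\Delta_{ia}$ with respect to $V_i$. Thus,

$$E[\phi(U_{\leq i},V_{>i})]-E[\phi(U_{<i},V_{\geq i})]=\kappa\sum_aE[\phi(U_{<i},V_{\geq i})V_{ia}\Delta_{ia}].$$

Summing over i gives $|E[\phi(U)]-E[\phi(V)]|\leq 2\eta\kappa N\leq\varepsilon$.

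Now, assume that some correction has gain at least $\eta$. We append the following step to the computation of the weights: Draw $U_{<i}$ from the current weights, draw V, compute $\Psi$, and replace $W_{ia}$ with $W_{ia}-\eta\Psi$ clipped to $[1,1/\delta]$. These draws are internal, i.e. later steps and the final output use fresh ones. The invariant is preserved, because $\Psi$ is a function of $X_{<i}$ and of coins independent of X. The step reuses the weights already computed, so that the whole encoder makes one pass over the list of corrections.

To bound the length of the list, let $P_{ia}=p(X_i=a|X_{<i})$ and

$$\Phi=\sum_{i,a}E\big[P_{ia}(W_{ia}-1/P_{ia})^2\big].$$

By Equation 1, $1/P_{ia}\in[1,1/\delta]$. Thus, clipping does not increase $\Phi$, and initially $\Phi\leq N/\delta\leq n/\delta^2$. By the invariant, the gain equals $E[\Psi(P_{ia}W_{ia}-1)]$. Consequently, the new step changes $\Phi$ by at most

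$$-2\eta E[\Psi(P_{ia}W_{ia}-1)]+\eta^2E[P_{ia}\Psi^2]\leq-\eta^2.$$

Since $\Phi\geq 0$, at most $n/(\delta\eta)^2=n^3/(\delta\varepsilon)^2$ corrections can be applied.

Finally, there are $2^{O(mN)}$ corrections and $|\Psi\Delta_{ia}|\leq 1/\delta$. By Hoeffding's inequality and a union bound, a fresh unlabeled sample of polynomial size in each round estimates all the gains within $\eta/2$, with total failure probability at most 1/10. Apply a correction if its estimate is at least $3\eta/2$, and stop if there is none. Then, every correction applied has gain at least $\eta$, and no gain exceeds $2\eta$ at the end. □

The proof above combines Yao's hybrid argument [18] with a potential argument of the kind used in [14] and [15] to build small simulators. Note that the final weights need not be close to $1/P_{ia}$. This is harmless, because Theorem 1 holds for any weights.

## 4 On the Reduction to Noisy Parity

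In this section, we solve the minimal-optimal problem with a solver and a calibrated encoder. Hereinafter, $\varepsilon=(24m)^{-2}$.

A solver is only guaranteed to work when the noise is independent of the bits. In our case, the noise depends on them in an arbitrary way that is unknown when the encoder is calibrated. The parity search (PS) method in Table 1 overcomes this by multiplying the examples by random masks. We write $M_J=\prod_{h\in J}M_h$.

**TABLE 1**
Parity search (PS) method, on m independent copies $(U^j,Z^j)$ of $(U,Z)$

```
1  r = ⌈log2(1/ε)⌉ and L = {∅}
2  draw independent uniform sign vectors M_1, ..., M_r
3  for j = 1, ..., m do
4    replace Z^j with a random sign whose mean is Z^j
5    draw a uniform subset J(j) of {1, ..., r}
6  for each sign vector b of length r do
7    run the solver on the examples (U^j M_J(j), Z^j χ_J(j)(b))
8    add its output to L
9  return L
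```

**Theorem 4:** Let U be the output of an ε-calibrated encoder, and let $Z\in[-1,1]$ have any joint distribution with U. If $|T|\leq k$ and $E[Z\chi_T(U)]\geq\beta$, then PS returns a list containing T with probability at least 1/2. PS calls the solver $O(m^2)$ times.

*Proof:* We can assume that $T\neq\emptyset$ and, by line 4, that Z is a sign. Let $F=Z\chi_T(U)$, so that $E[F]\geq\beta$. Let $M=(M_1,\ldots,M_r)$. Consider the iteration in which $b_h=\chi_T(M_h)$ for all h. Given M, the solver then receives m independent examples of the form

$$(UM_J,\;F\chi_T(UM_J)).$$

If each $UM_J$ were replaced with an independent uniform vector, the solver would return T with probability at least 2/3. We make these replacements one at a time and bound their effect.

In this proof, we identify a test with the probability that its outcome is 1. For a sign $\sigma$, let

$$d_\sigma(M)=\max_\phi\Big|E\big[1_{\{F=\sigma\}}\big(\phi(UM_J)-E[\phi(V)]\big)\,\big|\,M\big]\Big|,$$

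where $\phi$ ranges over the basic tests. Condition on M and on all the examples but one. When $F=\sigma$, the probability that the solver returns T is a basic test applied to the vector in the remaining example. Thus, one replacement changes the probability of returning T by at most $d_1(M)+d_{-1}(M)$. It suffices to prove that

$$E[d_\sigma(M)]\leq 2\sqrt\varepsilon, \quad (3)$$

because the total loss is then at most $4m\sqrt\varepsilon=1/6$.

Fix $\sigma$. For each M, let $\phi_M$ attain the maximum. Let $\psi_M=\pm(\phi_M-E[\phi_M(V)])$, with the sign that removes the absolute value. Define

$$G(u)=E_{M,J}[\psi_M(uM_J)].$$

Since $(M,J)$ is independent of $(U,F)$, the Cauchy-Schwarz inequality gives

$$E[d_\sigma(M)]=E[1_{\{F=\sigma\}}G(U)]\leq\sqrt{E[G(U)^2]}. \quad (4)$$

Now, $G(u)^2$ is the average of $\psi_M(uM_J)\psi_{M'}(uM'_{J'})$ over two independent copies $(M,J)$ and $(M',J')$. Multiplying the input of a basic test by a fixed vector only changes its mask. Thus, each of these products has the form

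$$\pm\big(\phi(u)\phi'(u)-\mu'\phi(u)-\mu\phi'(u)+\mu\mu'\big),$$

where $\phi$ and $\phi'$ are basic tests and $\mu,\mu'\in[0,1]$. Since the encoder is ε-calibrated,

$$E[G(U)^2]\leq E[G(V)^2]+3\varepsilon. \quad (5)$$

It remains to bound $E[G(V)^2]$. For a set B of bits, $E_J[\chi_B(M_J)]=\prod_h(1+\chi_B(M_h))/2$ is the indicator $I_B$ of the event that $\chi_B(M_h)=1$ for all h. Thus, $\hat G(B)=E_M[I_B\hat\psi_M(B)]$. This vanishes for $B=\emptyset$, because $\psi_M$ has mean zero. For $B\neq\emptyset$, we have $E[I_B]=2^{-r}$ and, by the Cauchy-Schwarz inequality, $\hat G(B)^2\leq 2^{-r}E_M[\hat\psi_M(B)^2]$. By Parseval's identity,

$$E[G(V)^2]\leq 2^{-r}E[\psi_M(V)^2]\leq\varepsilon. \quad (6)$$

Equations 4, 5 and 6 imply Equation 3. □

The masks in PS are the random projection in [8], which is related to the subset sums in [10]. The analysis in [8] expands $E[Z|U]$ in the Fourier basis, which requires U to be truly uniform. The proof above expands the tests instead, after Equation 4 has eliminated the unknown noise. This is why one calibration serves every $p(Y|X)$. The step is similar in spirit to the dense model theorem [13].

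The parities that PS finds need not lie in $S^*$, and they need not cover it. Therefore, we use them only to build a classifier. The forward parity (FP) method in Table 2 maintains a randomized procedure that computes scores $H_y\in[0,1]$ from X. The classifier $\hat g$ outputs the first class with the largest score. For two different classes y and y', let

$$Z_{yy'}=\tfrac12\,1_{\{\hat g(X)=y'\}}\big((1_{\{Y=y\}}-H_y)-(1_{\{Y=y'\}}-H_{y'})\big)\in[-1,1].$$

In lines 3, 4 and 7, U comes from a new run of the encoder on X, whose coins are independent of those used to compute H. Thus, evaluating $\hat g$ takes one run of the encoder per update made so far.

**TABLE 2**
Forward parity (FP) method

```
1  H = (0, ..., 0) and K = ⌊2/β²⌋ + 1
2  repeat K times
3    for all y ≠ y', run PS ⌈log2(40K)⌉ times on fresh copies of (U, Z_yy')
4    estimate E[Z_yy' χ_T(U)] within β/4 for every (y, y', T) listed
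5    if all the estimates are below 3β/4 then return ĝ
6    let (y, y', T) have the largest estimate
7    D = (β/2) 1{ĝ(X) = y'} χ_T(U)
8    H_y = H_y + D and H_y' = H_y' − D, both clipped to [0, 1]
9  return ĝ
```

**Theorem 5:** Let $p(X)$ be δ-positive, and let some Bayes classifier $g^*$ have depth k. Let $\alpha\in(0,1)$ and $\beta=\alpha\delta^{2k}/(2c\,3^k)$. Given a solver for $(N,k,\beta)$ and an ε-calibrated encoder, FP returns a classifier with $R(\hat g)\leq R(g^*)+\alpha$ with probability at least 19/20. It uses $m\cdot\mathrm{poly}(1/\beta)$ examples and $\mathrm{poly}(m,1/\beta)$ calls to the solver and the encoder.

*Proof:* We show first that there is a correlated parity as long as $R(\hat g)>R(g^*)+\alpha$. The leaves of the tree for $g^*$ partition the states of X into at most $\delta^{-k}$ events of the form in Theorem 1. Let C be a leaf with class y, and let $y'\neq y$. Since $H_{y'}\geq H_y$ whenever $\hat g$ outputs y', every $x\in C$ satisfies

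$$E[Z_{yy'}|x]\geq\tfrac12P(\hat g(x)=y')\big(p(y|x)-p(y'|x)\big)\geq 0. \quad (7)$$

Multiply the middle expression by $p(x)$ and sum over all x and all $y'\neq g^*(x)$. The result is $(R(\hat g)-R(g^*))/2$. Thus, $E[Z_{yy'}1_C]\geq\alpha\delta^k/(2c)$ for some C and y'. By Equation 7 and Theorem 1, $E[Z_{yy'}\chi_T(U)]\geq\beta$ for some T with $|T|\leq k$.

By Theorem 4, line 3 misses this triple with probability at most $1/(40K)$. By Hoeffding's inequality, $O(\beta^{-2}\log(cmK))$ fresh examples make line 4 fail with probability at most $1/(40K)$. Thus, with probability at least 19/20, neither failure occurs in any iteration. Assume so. Then, FP can return in line 5 only if $R(\hat g)\leq R(g^*)+\alpha$.

It remains to show that FP does return in line 5. Consider

$$\sum_yE[(1_{\{Y=y\}}-H_y)^2],$$

which is nonnegative and initially equal to one. The triple in line 6 satisfies $E[Z_{yy'}\chi_T(U)]\geq\beta/2$, and clipping does not increase the sum. Thus, line 8 changes the sum by at most

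$$-2\beta E[Z_{yy'}\chi_T(U)]+\beta^2/2\leq-\beta^2/2.$$

Consequently, line 8 is executed fewer than K times. The bounds on the examples and the calls follow from Table 2 and $c\leq 1/\beta$. □

FP boosts by changing the labels rather than the distribution, as in [7]. This matters here, because the encoder is calibrated for $p(X)$ only. The fact that Massart noise is compatible with a reweighting of the examples is also exploited in [6]. In our proof, it appears as the pointwise inequality in Equation 7.

We can now prove the main result of this paper.

**Theorem 6:** Let $p(X)$ be δ-positive, and let

$$\beta=\frac{\gamma\,\delta^{4k+1}}{8c\,3^k}.$$

Assume that the noisy parity problem with parameters $(N,k,\beta)$ has a solver that uses m examples and time t. Then, there is an algorithm with advice that, for every $p(Y|X)$ with margin $\gamma$ whose Bayes classifier has depth k, returns $S^*$ with probability at least 9/10. It uses

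$$(m+\log n)\cdot\mathrm{poly}(1/\beta)\ \text{ examples and }\ t\cdot\mathrm{poly}(n,m,1/\beta)\ \text{ time},$$

where the degrees of the polynomials are absolute constants. The advice has length $\mathrm{poly}(n,m,1/\delta)$. It is not needed if $p(x_i|\neg x_i)$ can be evaluated at unit cost.

*Proof:* The advice is the list in Theorem 3. If the conditionals can be evaluated, then we use the sweep encoder instead, which is 0-calibrated by Theorem 2. Run FP with $\alpha=\gamma\delta^{2k+1}/4$, and assume that it succeeds. The margin implies that $R(\hat g)-R(g^*)\geq\gamma P(\hat g(X)\neq g^*(X))$. Thus,

$$P(\hat g(X)\neq g^*(X))\leq\delta^{2k+1}/4. \quad (8)$$

Let $X^{(i)}$ be X with its i-th feature redrawn uniformly. Define

$$e_i=P(\hat g(X)\neq\hat g(X^{(i)}))\quad\text{and}\quad e_i^*=P(g^*(X)\neq g^*(X^{(i)})).$$

Note that $P(X^{(i)}=x)=p(\neg x_i)/q_i\leq p(x)/(2\delta)$. Since $\delta\leq 1/2$, Equation 8 implies that

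$$|e_i-e_i^*|\leq\Big(1+\frac1{2\delta}\Big)\frac{\delta^{2k+1}}4\leq\frac{\delta^{2k}}4.$$

If $X_i\notin S^*$, then $e_i^*=0$. If $X_i\in S^*$, then $g^*(x)\neq g^*(x')$ for some states x and x' that differ only in the i-th feature. The tree reads $X_i$ on both states. Thus, the set A of features that it reads on either state has at most $2k-1$ elements. If $X_A=x_A$ and the redrawn state is $x'_i$, then $g^*(X)\neq g^*(X^{(i)})$. By Equation 1, $e_i^*\geq\delta^{2k-1}/q_i\geq\delta^{2k}$.

Consequently, $e_i\leq\delta^{2k}/4$ if $X_i\notin S^*$, and $e_i\geq 3\delta^{2k}/4$ otherwise. With $O(\delta^{-4k}\log(2n))$ further examples, all the $e_i$ are estimated with error below $\delta^{2k}/4$ with probability at least 19/20. Return the features whose estimate exceeds $\delta^{2k}/2$. The bounds on the examples and the time follow from Theorems 3 and 5. □

The closest earlier result is that of Feldman, Gopalan, Khot and Ponnuswami [8]. They reduce the learning of functions of k features, and of DNF formulas, to noisy parity when the features are independent fair bits. Beretta [1] proves an equivalence between noisy parity and the learning of distributions that are uniform outside k coordinates. The method in [2] lifts uniform learners to other distributions, but its overhead is exponential in the depth of a decision tree for $p(X)$, which can be n even for a Markov chain. Without any assumption on $p(X)$, learning functions of logarithmically many features is hard under lattice assumptions [17], and we know of no reduction to noisy parity. The theorem above gives one for every δ-positive $p(X)$, every finite sample space and every noise pattern with a margin.

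The theorem also transfers running time exponents. For all sufficiently large fixed k and fixed $\beta$, the noisy parity problem can be solved from $O(\log N)$ examples in time $O(N^{0.8k})$ [11, Corollary 2.4], following [16]. Thus, for such k and fixed $\delta$, $\gamma$ and c, the algorithm above finds $S^*$ from $O(\log n)$ examples in time $n^{0.8k+O(1)}$. Any improvement of the constant 0.8 by a solver with polynomial sample size carries over.

## 5 On the Converse Reduction

In this section, we show that noisy parity can be embedded in the minimal-optimal problem under any prescribed δ-positive $p(X)$. We allow $p(X)$ to be given as a mixture $\sum_\lambda p(\lambda)p(X|\lambda)$ of δ-positive components. Such a mixture is itself δ-positive, and every δ-positive distribution is a mixture with one component.

**Theorem 7:** Let $p(X)$ be a mixture of δ-positive components. There is a randomized map from sign vectors of length n to states of X with the following property. If $(V,Y)$ is an example of the noisy parity problem with parameters $(n,k,\beta)$ and set T, and X is the image of V, then X has distribution $p(X)$, $p(Y|X)$ has margin $\beta\delta^k$, and $S^*=\{X_i:i\in T\}$. The map does not depend on T. It takes one draw from $p(\lambda,X)$ and n evaluations of conditional distributions $p(X_i|\neg x_i,\lambda)$.

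*Proof:* Let $\rho(0)=1$ and $\rho(a)=-1$ for $a\neq 0$. Draw $(\lambda,X')$ from $p(\lambda,X)$. For $i=1,\ldots,n$, let $\pi_i$ be the distribution of the i-th feature given $\lambda$ and given that the others are in the state $(X_{<i},X'_{>i})$. Define

$$\mu_i(a)=\frac{\delta\,\rho(a)}{\sum_{a':\rho(a')=\rho(a)}\pi_i(a')}.$$

Then, $\delta\leq|\mu_i(a)|\leq 1$ and $\sum_a\pi_i(a)\mu_i(a)=0$. Thus, we can draw $X_i$ so that it equals a with probability $\pi_i(a)(1+V_i\mu_i(a))$. The joint probability of $(v,\lambda,x',x)$ is

$$p(\lambda,x')\prod_i\pi_i(x_i)\prod_i\frac{1+v_i\mu_i(x_i)}2.$$

Summing over v leaves one pass of a Gibbs sampler started from $p(X|\lambda)$, which preserves that distribution. Thus, X has distribution $p(X)$.

The same expression shows that, given $(\lambda,X',X)$, the signs $V_i$ are independent with means $\mu_i(X_i)$. Consequently,

$$E[Y|\lambda,X',X]=E[F]\prod_{i\in T}\mu_i(X_i).$$

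This has sign $\prod_{i\in T}\rho(X_i)$ and absolute value at least $\beta\delta^k$. Since the sign depends on X only, both properties pass to $E[Y|X]$. Thus, the margin is at least $\beta\delta^k$ and $g^*(x)=\prod_{i\in T}\rho(x_i)$, which depends exactly on the features indexed by T. □

The theorem above yields an unconditional lower bound, by the argument in [3]. A *statistical query* algorithm accesses the data only by asking for expectations $E[f(X,Y)]$ with $|f|\leq 1$, and it must work for any answers that are accurate within a tolerance $\tau$. This covers every search method, forward or backward, that relies only on approximate contingency tables, with one query per cell.

**Theorem 8:** Let $p(X)$ be any δ-positive distribution. A statistical query algorithm that solves the minimal-optimal problem under $p(X)$ for two classes, margin $\delta^k$ and $|S^*|=k$ makes at least $\tau^2\big(\frac34\binom nk-1\big)$ queries, even if it knows $p(X)$.

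*Proof:* Apply Theorem 7 with $F=1$ and with T uniform among the sets of size k. For a query f, write $E[f(X,y)|V=v]=f_0(v)+yf_1(v)$ for each fixed sign y. The functions $f_0$ and $f_1$ do not depend on T, and $|f_1|\leq 1$. The true answer is $E[f_0(V)]+\hat f_1(T)$. By Parseval's identity, the answer $E[f_0(V)]$ is valid for all but $\tau^{-2}$ sets T. Give this answer whenever it is valid. For fixed coins, an algorithm with Q queries then returns the same subset for all but $Q\tau^{-2}$ sets T. Thus, it succeeds with probability at most $(Q\tau^{-2}+1)/\binom nk$. □

This does not contradict the efficient algorithm in [5] for Markov networks with randomly perturbed parameters. There, the class is a function of the features that is fixed before $p(X)$ is perturbed. Here, the noise is chosen after $p(X)$.

We say that a sequence of distributions $p(X)$, one for each n, is *locally computable* if each is a mixture of δ-positive components, and $p(x_i|\neg x_i,\lambda)$ can be computed in time polynomial in n from x and a description of $\lambda$ of polynomial length. Nothing is assumed about $p(\lambda)$. One example is a δ-positive Bayesian or Markov network of polynomial size, whatever its treewidth. Another is a completely arbitrary distribution after each feature has been independently redrawn uniformly with probability $q_i\delta$. In this case, $\lambda$ is the state before the perturbation.

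We say that an algorithm for the minimal-optimal problem is *efficient* if it uses $\mathrm{poly}(\log n,2^k,1/\gamma)$ examples and $\mathrm{poly}(n,2^k,1/\gamma)$ time, where the polynomials may depend on $\delta$ and c. The same definition applies to the noisy parity problem, with $\beta$ in place of $\gamma$.

**Theorem 9:** Among algorithms with advice, the following statements are equivalent.

(a) The noisy parity problem has an efficient algorithm.

(b) For all $\delta$ and c, the minimal-optimal problem has an efficient algorithm under every sequence of δ-positive distributions $p(X)$.

(c) For some $\delta$, the minimal-optimal problem with two classes and $|S^*|\leq k$ has an efficient algorithm under some locally computable sequence.

The equivalence also holds if, for a fixed $\theta\geq 0$, efficient means $f\cdot n^{O(1)}$ examples and $f\cdot n^{\theta k+O(1)}$ time. Here, f is any function of the parameters other than n, and the $O(1)$ terms do not depend on k, $\gamma$ or $\beta$.

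*Proof:* Statement (a) implies (b) by Theorem 6, because $N\leq n/\delta$ and, for fixed $\delta$ and c, $1/\beta$ is polynomial in $2^k$ and $1/\gamma$. Statement (b) implies (c) because the uniform distribution is locally computable.

Assume (c), and let the algorithm use l examples when $\gamma=\beta\delta^k$. Mapping l noisy parity examples as in Theorem 7 and running the algorithm returns T with probability at least 3/4. This requires l draws from $p(\lambda,X)$, which together we call a seed. For each of the $2^{l(n+1)}$ inputs and each of the $2^n$ outputs, the probability of the output given the input is an average over the seed. By Hoeffding's inequality and a union bound, some collection of $O(l\cdot n)$ seeds reproduces all these averages within 1/20. Store this collection as advice, and choose a seed from it uniformly. The result is a solver, because $3/4-1/20>2/3$.

Both reductions preserve either meaning of efficient. □

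No advice is added in either direction when $p(X)$ is a known δ-positive Bayesian network, because one can then draw from it and evaluate its conditionals.

## 6 Conclusions

In this paper, we have related the complexity of the minimal-optimal problem, under quantitative versions of the assumptions in [12], to that of a single well-studied problem. Specifically, we have proved the following results:

- No δ-positive distribution of the features makes the problem harder than noisy parity. This holds even if the posterior distribution of the class depends on every feature, and even if the distribution of the features has no short description.
- No locally computable distribution makes the problem easier than noisy parity. For statistical query algorithms, no δ-positive distribution avoids a lower bound of $n^{\Omega(k)}$.

Thus, among algorithms with advice, the time and data efficient methods sought in [12] exist under one locally computable distribution iff they exist under all the δ-positive ones, and iff noisy parity is easy. If noisy parity is hard, as is widely believed, then restricting the graphical model of the features cannot help. The additional assumptions must involve the class.

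Two questions remain open. We do not know whether the advice in Theorem 6 can be computed efficiently when $p(X)$ is unknown and arbitrary. Nor do we know whether local computability can be dropped from Theorem 9. Finally, the polynomials in our reductions are large. The reductions are meant to locate the difficulty of the problem rather than to be run in practice.
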